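# Evolving Truth Can Be Learned from Gaussian Sources Exactly When Their Dependence Graph Is Flexible

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truth discovery merges conflicting claims without ground truth. We ask when the best way to merge them can be learned if the truths and the source reliabilities both change arbitrarily. In our model, $S$ sources report on $n$ objects at each of $T$ timestamps. Their errors are unbiased, Gaussian, and independent across objects and timestamps, and a known graph $G$ marks the pairs of sources whose errors may be correlated. The truths and the error covariance may change at every timestamp, within a known range $B$. The benchmark is the best function of a fixed-length window of claims, chosen with knowledge of all truths and covariances.

We prove a dichotomy. If $G$, viewed as a generic framework of bars and joints, is flexible in $\mathbb R^{n-1}$, then a one-pass algorithm has regret $\sqrt T\,\mathrm{poly}(B,\log T)$, where the polynomial depends on $S$, $n$ and the window length. If $G$ is rigid in $\mathbb R^{n-1}$, then every algorithm has regret $\Omega(T)$, even on i.i.d. data. The exponent $1/2$ is optimal when $\log^3T\le B\le T^{o(1)}$. For independent sources, two sources and two objects are necessary and sufficient. In the flexible case, one algorithm approaches the average error of the Bayes filter under every stationary law of evolution within the range.

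**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; I.2.6 [Artificial Intelligence]: Learning

## 1. INTRODUCTION

A temperature or a share price is usually reported by several providers, and their reports disagree. Truth discovery [28] resolves the disagreement by inferring, from the reports alone, how far each provider should be trusted.

Li et al. [17] observed that in data streams both the truth and the reliability of each source move over time. Their incremental method, DynaTD, follows these movements with a smoothing factor and a decay factor. Their convergence analysis, however, concerns time-invariant weights and treats the truths as known. Later guarantees for changing sources [4, 18] are informative when the reliabilities drift slowly. This leaves a basic question open: *if the truths and the reliabilities evolve in an unknown way, can an algorithm that never sees a truth learn to aggregate as well as one that knows how they evolve?*

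There are two difficulties. First, a reliability that changes at every timestamp cannot be estimated by averaging, and the best aggregation rule is then nonlinear. Second, the error of a rule is never observed. One can hold out a source and use it as a noisy label, but the rule being scored must then do without that source.

We answer the question for Gaussian sources. The answer depends on the number $n$ of objects reported together and on the graph $G$ of possible dependence between sources. Place the sources at generic points of $\mathbb R^{n-1}$, and join each dependent pair by a bar. Learning is possible exactly when this framework can flex.

Our contributions are the following, all in the model of Section 3.1.

- If $G$ is flexible in $\mathbb R^{n-1}$, a one-pass algorithm has regret $\sqrt T\,\mathrm{poly}(B,\log T)$ against all measurable rules on a window of fixed length. This holds for every sequence of truths and covariances in the range $B$ (Theorem 4.4).
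- If $G$ is rigid in $\mathbb R^{n-1}$, every algorithm has linear regret (Theorem 4.6).
- If $B\ge\log^3T$, every algorithm has regret at least $\sqrt T/\mathrm{poly}(\log T)$, for every $G$ (Theorem 4.7).
- In the flexible case we also match the Bayes filter of every stationary law within the range, handle unbounded truths with bounded increments, and compete with any finite list of algorithms, such as DynaTD under different parameter settings (Section 5).

Section 2 explains the idea. Section 3 defines the task and the method, and Section 4 proves the dichotomy. Section 5 gives applications, Section 6 discusses related work, and Section 7 concludes.

## 2. OBSERVATIONS

**Evolution Changes the Problem.** Suppose that the error covariance $\Sigma$ is constant, and that sources 1 and 2 have independent errors. For claims $x_1,\dots,x_S$ on one object, $x_sx_j-x_1x_2$ has mean $\Sigma_{sj}$ whatever the truth is. One object and one independent pair therefore suffice to estimate every reliability. When $\Sigma$ evolves, the same statistic estimates only its time average, which does not say whom to trust now.

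**A Label Needs No Held-Out Source.** Take two independent sources and two objects, and let $x_{so}$ be the claim of source $s$ on object $o$. Consider

$$Z=x_{11}+x_{12}+x_{21}-x_{22},\qquad Y=\tfrac12(x_{11}-x_{12}+x_{21}+x_{22}).$$

The mean of $Y$ is the truth of object 1. Moreover, $Y$ is independent of $Z$ for every value of the two error variances. So $Y$ is a valid label for every function of $Z$, although $Z$ uses all four claims.

By Fourier expansion, a nonlinear rule is a superposition of functions of single linear projections. Each projection may use its own label. It is therefore enough that almost every projection have one.

**Labels Are Motions.** Let a projection apply a coefficient vector $u_s\in\mathbb R^n$ to the claims of source $s$, and let a label apply $v_s$. The two are uncorrelated under every admissible covariance exactly when

$$v_s\cdot u_s=0\ \text{ for all }s,\qquad v_s\cdot u_j+v_j\cdot u_s=0\ \text{ for all edges }sj. \tag{1}$$

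These equations say that the velocities $v_s$ move the points $u_s$ on spheres about the origin while preserving, to first order, the distance along every edge. This is how rigidity enters.

## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** Fix $S,n\ge1$, a graph $G$ on $\{1,\dots,S\}$, and $B\ge2$. Let $\mathcal L$ be the space of symmetric $S\times S$ matrices that vanish at all pairs of distinct non-adjacent sources. A *state* is an element of

$$\mathcal Z_B=\{(\theta,\Sigma):\ \theta\in[-B,B]^n,\ \Sigma\in\mathcal L,\ I\preceq\Sigma\preceq B^2I\}.$$

An arbitrary sequence of states $(\theta_t,\Sigma_t)$ is fixed in advance. At timestamp $t$ we observe the $S\times n$ matrix of claims

$$X_t=\mathbf 1\theta_t^\top+E_t .$$

The columns of $E_t$ are independent $N(0,\Sigma_t)$ vectors, and the matrices $E_t$ are independent. When $G$ has no edges, this is the Gaussian error model of [17], with weights that may change at every timestamp.

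**Output.** The algorithm knows $G$, $B$ and $T\ge3$. It computes an estimate $\hat\theta_t$ from $X_1,\dots,X_t$, and it receives no feedback.

**Task Definition.** Fix $k\ge0$. The window at time $t>k$ is $W_t=(X_{t-k},\dots,X_t)\in\mathbb R^d$, where $d=nS(k+1)$. The regret is

$$\sum_{t=k+1}^T\mathbb E|\hat\theta_t-\theta_t|^2-\inf_f\sum_{t=k+1}^T\mathbb E|f(W_t)-\theta_t|^2 .$$

The infimum is over all measurable $f:\mathbb R^d\to\mathbb R^n$, so the best $f$ depends on the whole state sequence. Let $R_k(T,B)$ be the smallest worst-case regret that an algorithm can achieve.

**Rigidity.** Given points $p_1,\dots,p_S\in\mathbb R^{n-1}$, call velocities $\dot p_1,\dots,\dot p_S$ a *motion* if

$$(\dot p_s-\dot p_j)\cdot(p_s-p_j)=0 \tag{2}$$

for every edge $sj$. The graph is *rigid in $\mathbb R^{n-1}$* if, for almost every $p$, every motion satisfies (2) for all pairs $s,j$. Otherwise it is *flexible*. In that case almost every $p$ has a motion that violates (2) for some pair, since the condition compares the ranks of two polynomial matrices. This is generic rigidity [1, 10]. Every graph is rigid in $\mathbb R^0$.

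**Notation.** We write $\ell=\log T$ and $\langle U,X\rangle=\operatorname{tr}U^\top X$. The letters $C,c$ denote positive constants that depend only on $S,n,k$. The letter $\Gamma$ denotes a positive quantity bounded by $C(B\ell)^c$. All three may change from line to line.

### 3.2 Proposed Method

**Surrogate Labels.** Let $U,V$ be $S\times n$ matrices with rows $u_s,v_s$. Call $V$ a *flex at $U$* if (1) holds. Equivalently, $\operatorname{tr}(V^\top\Sigma U)=0$ for all $\Sigma\in\mathcal L$.

**THEOREM 3.1.** *Let $V$ be a flex at $U$ with $V^\top\mathbf 1=e_o$, the $o$-th unit vector. Then in every state $(\theta,\Sigma)$,*

$$\mathbb E\big[\langle V,X\rangle e^{-i\langle U,X\rangle}\big]=(\theta\cdot e_o)\,\mathbb E\,e^{-i\langle U,X\rangle}.$$

PROOF. The variables $\langle V,X\rangle$ and $\langle U,X\rangle$ are jointly Gaussian with covariance $\operatorname{tr}(V^\top\Sigma U)=0$, so they are independent. The first has mean $\theta\cdot V^\top\mathbf 1$. ∎

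Let $V_o(U)$ be the flex of least norm with $V^\top\mathbf 1=e_o$, when one exists. It is found by solving a linear system.

**Frequency Grid.** Put $L=6B\sqrt\ell$ and $Q=[-L,L]^d$. For a shift $\zeta\in[0,1)^d$, define

$$\Omega=\big\{\omega\in\tfrac\pi L(\mathbb Z^d+\zeta):\ |\omega|_\infty\le4\sqrt\ell\big\}.$$

Thus $|\Omega|\le\Gamma$. Let $U_\omega$ be the block of $\omega$ that multiplies the most recent matrix of a window. Lemma 4.2 shows that, for flexible $G$, we can fix $\zeta$ so that every $V_o(U_\omega)$ exists and has norm at most $\Gamma$. Define the labels

$$Y_{t,\omega}=\big(\langle V_o(U_\omega),X_t\rangle\big)_{o\le n}\in\mathbb R^n,$$

and, for $w\in Q$, the observable functions

$$a_t(w)=\frac1{(2L)^d}\sum_{\omega\in\Omega}\cos\big(\omega\cdot(w-W_t)\big),\qquad b_t(w)=\frac1{(2L)^d}\sum_{\omega\in\Omega}Y_{t,\omega}\cos\big(\omega\cdot(w-W_t)\big).$$

If $\varphi_t$ is the density of $W_t$, then $a_t$ estimates $\varphi_t$ and $b_t$ estimates $\theta_t\varphi_t$.

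**Algorithm Flow.** The best rule in hindsight is $\sum_t\theta_t\varphi_t/\sum_t\varphi_t$. We estimate its numerator and denominator from the earlier windows that do not overlap the current one:

$$\hat A_t(w)=\max\Big\{1,\ 1+\sum_{k<r<t-k}a_r(w)\Big\},\qquad \hat H_t(w)=\sum_{k<r<t-k}b_r(w).$$

---
**Algorithm 1: One-Pass Aggregation with Surrogate Labels**

**Input:** $X_t$, the previous $2k+1$ claim matrices, and accumulators $\alpha_\omega\in\mathbb C$, $\beta_\omega\in\mathbb C^n$, initially zero.

**Output:** $\hat\theta_t$.

1. Let $r=t-k-1$. If $r>k$, then for each $\omega\in\Omega$ add $e^{-i\omega\cdot W_r}$ to $\alpha_\omega$ and $Y_{r,\omega}e^{-i\omega\cdot W_r}$ to $\beta_\omega$.
2. If $t\le k$ or $W_t\notin Q$, return $0$.
3. Evaluate $\hat A_t(W_t)$ and $\hat H_t(W_t)$ from the accumulators.
4. Return $\hat H_t(W_t)/\hat A_t(W_t)$, with each coordinate clipped to $[-B,B]$.
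---

The algorithm stores $\Gamma$ numbers and performs $\Gamma$ operations per timestamp. It never estimates a reliability.

## 4. THEORETICAL ANALYSIS

We first show that rigidity decides whether labels exist. We then prove the upper bound and the two lower bounds.

### 4.1 Existence of Labels

Let $\xi(U)=\sum_su_s$ and $q(U)=|\xi(U)|^2$. Let $y(U)$ list the inner products $u_s\cdot u_j$ for which $s=j$ or $sj$ is an edge. The flexes at $U$ form the kernel of the differential $dy$ at $U$.

**LEMMA 4.1.**

*(i) If $G$ is flexible in $\mathbb R^{n-1}$, there are a nonzero polynomial $D(U)$ and polynomial matrices $M_o(U)$, $o\le n$, with the following property. Whenever $D(U)\ne0$, the matrix $V=M_o(U)/D(U)$ is a flex at $U$ with $V^\top\mathbf 1=e_o$.*

*(ii) If $G$ is rigid in $\mathbb R^{n-1}$, there is a real polynomial $P(q,y)$ such that*

$$P(q(U),y(U))\equiv0,\qquad \partial_qP(q(U),y(U))\not\equiv0 .$$

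PROOF. We use the coning correspondence [26, 11]. Almost every $U$ can be written as $u_s=\lambda_s(p_s,1)$, with $\lambda_s\neq0$ and $p_s\in\mathbb R^{n-1}$. The vectors orthogonal to $u_s$ are exactly those of the form $v_s=\lambda_s(\dot p_s,-\dot p_s\cdot p_s)$. For these,

$$v_s\cdot u_j+v_j\cdot u_s=-\lambda_s\lambda_j(\dot p_s-\dot p_j)\cdot(p_s-p_j).$$

Hence $V$ is a flex at $U$ if and only if $\dot p$ is a motion of $p$. For a flex,

$$\tfrac12\,dq[V]=\xi\cdot V^\top\mathbf 1=-\sum_{s<j}\lambda_s\lambda_j(\dot p_s-\dot p_j)\cdot(p_s-p_j). \tag{3}$$

(i) For almost every $p$, some motion makes (3) a nonzero polynomial in $\lambda$. By Fubini's theorem, almost every $U$ has a flex with $\xi\cdot V^\top\mathbf 1\neq0$. In addition, $V=UA$ is a flex for every skew-symmetric $A$, and the resulting vectors $V^\top\mathbf 1=A^\top\xi$ fill $\xi^\perp$. So $V\mapsto V^\top\mathbf 1$ maps the flexes onto $\mathbb R^n$ for almost every $U$.

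The linear system $dy[V]=0$, $V^\top\mathbf 1=e_o$ is therefore solvable for almost every $U$. Its coefficients are polynomials in $U$. Comparing the generic ranks of the system and the augmented system shows that it is solvable over the field of rational functions. Let $D$ be a common denominator of the solutions.

(ii) For almost every $U$, (3) vanishes on all flexes. So adding $dq$ to $dy$ does not raise the generic rank. By the Jacobian criterion [7], the transcendence degree of a family of real polynomials equals the generic rank of its Jacobian. Hence $q(U)$ is algebraic over $\mathbb R(y(U))$.

Take a relation $P$ whose leading coefficient in $q$ does not vanish identically on $y(U)$, and whose degree in $q$ is least among such relations. This degree is positive. The polynomial $\partial_qP$ has smaller degree, and its leading coefficient does not vanish identically on $y(U)$ either. It is therefore not a relation. ∎

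### 4.2 Flexible Graphs

In this subsection $G$ is flexible in $\mathbb R^{n-1}$.

**LEMMA 4.2.** *For at least half of the shifts $\zeta$, every $V_o(U_\omega)$ with $\omega\in\Omega$ exists and has norm at most $\Gamma$.*

PROOF. The numerators $M_o$ are bounded by $\Gamma$ on the cube $|U|_\infty\le4\sqrt\ell$. It suffices to make $|D(U_\omega)|\ge1/\Gamma$ for all $\omega$.

Let $r$ be the degree of $D$; the case $r=0$ is trivial. Choose a unit direction in which the top-degree part of $D$ is nonzero. On every line in that direction, $D$ is a polynomial of degree $r$ with the same leading coefficient. Factoring it over $\mathbb C$ shows that $\{|D|\le\delta\}$ meets the line in length at most $C\delta^{1/r}$. So this set meets the cube in volume at most $\Gamma\delta^{1/r}$.

For uniform $\zeta$, the expected number of points of the shifted $nS$-dimensional grid in that intersection is $(L/\pi)^{nS}$ times its volume. This is at most $1/2$ for a suitable $\delta\ge1/\Gamma$. Apply Markov's inequality. ∎

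**LEMMA 4.3.** *For every $t>k$ and $w\in Q$,*

$$|\mathbb Ea_t(w)-\varphi_t(w)|+|\mathbb Eb_t(w)-\theta_t\varphi_t(w)|\le\Gamma T^{-4},\qquad \mathbb E\,a_t(w)^2+\mathbb E|b_t(w)|^2\le\Gamma .$$

*Moreover, $\varphi_t\le1$ and $\Pr(W_t\notin Q)\le CT^{-12}$.*

PROOF. The window is Gaussian, with mean in $[-B,B]^d$ and covariance between $I$ and $B^2I$. Hence

$$\varphi_t(x)\le e^{-|x-\mathbb EW_t|^2/(2B^2)},\qquad |\hat\varphi_t(\omega)|\le e^{-|\omega|^2/2},$$

where $\hat\varphi_t(\omega)=\mathbb Ee^{-i\omega\cdot W_t}$. The tail bound follows from $L-B\ge5B\sqrt\ell$. Poisson summation gives

$$\frac1{(2L)^d}\sum_{\omega\in\frac\pi L(\mathbb Z^d+\zeta)}\hat\varphi_t(\omega)e^{i\omega\cdot w}=\sum_{j\in\mathbb Z^d}\varphi_t(w+2Lj)\,e^{-2\pi i\zeta\cdot j}.$$

On the right, $|w+2Lj-\mathbb EW_t|\ge5B\sqrt\ell\,|j|$, so the terms with $j\ne0$ total at most $CT^{-12}$. On the left, a frequency outside $\Omega$ has $|\hat\varphi_t(\omega)|\le T^{-4}e^{-|\omega|^2/4}$, so these frequencies contribute at most $CT^{-4}$. Taking real parts gives $|\mathbb Ea_t(w)-\varphi_t(w)|\le CT^{-4}$.

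The earlier matrices of the window are independent of $X_t$. Theorem 3.1 therefore gives $\mathbb Eb_t(w)=\theta_t\,\mathbb Ea_t(w)$ exactly. Finally, $|a_t|\le\Gamma$ and $|b_t|\le\Gamma|X_t|$ by Lemma 4.2, which bounds the second moments. ∎

**THEOREM 4.4.** *If $G$ is flexible in $\mathbb R^{n-1}$, then on every sequence of states in $\mathcal Z_B$ the regret of Algorithm 1 is at most $C(B\log T)^c\sqrt T$.*

PROOF. The loss is a sum over objects. Fix one object, and let $\theta_t,\hat\theta_t,\hat H_t,f$ denote the corresponding scalars. Clipping only improves a rule, so assume $|f|\le B$. All time indices below exceed $k$.

Fix $w\in Q$ and suppress it. Let $\hat g_t$ be the clipped value of $\hat H_t/\hat A_t$. Define the deterministic quantities

$$A_t=1+\sum_{r<t-k}\varphi_r,\qquad H_t=\sum_{r<t-k}\theta_r\varphi_r,\qquad g_t=\frac{H_t}{A_t},\qquad g_t^+=\frac{\sum_{r\le t}\theta_r\varphi_r}{1+\sum_{r\le t}\varphi_r}.$$

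*Step 1: the ideal rule.* The value $g_t^+$ minimizes $g^2+\sum_{r\le t}\varphi_r(g-\theta_r)^2$. By induction on the number of terms, as in the be-the-leader lemma [5, Lemma 3.1],

$$\sum_t\varphi_t(g_t^+-\theta_t)^2\le B^2+\sum_t\varphi_t(f(w)-\theta_t)^2. \tag{4}$$

Since $\varphi_r\le1$, we have $|g_t-g_t^+|\le2B(k+1)/A_t$. For the same reason $1+\sum_{r\le t}\varphi_r\le(k+2)A_t$, and so

$$\sum_t\frac{\varphi_t}{A_t}\le(k+2)\sum_t\frac{\varphi_t}{1+\sum_{r\le t}\varphi_r}\le(k+2)\log(1+T). \tag{5}$$

*Step 2: the estimation error.* Put $\Delta_t=|\hat H_t-H_t|+B|\hat A_t-A_t|$. If $\hat A_t\ge A_t/2$, then

$$|\hat g_t-g_t|\le\frac{|\hat H_t-H_t+g_t(A_t-\hat A_t)|}{\hat A_t}\le\frac{2\Delta_t}{A_t}.$$

Otherwise $\Delta_t\ge BA_t/2$, and $|\hat g_t-g_t|\le2B\le4\Delta_t/A_t$.

Windows more than $k$ steps apart are independent. The variances of $\sum_ra_r$ and $\sum_rb_r$ are thus at most $(2k+1)\Gamma T$. Taking the maximum with 1 only moves $\hat A_t$ closer to $A_t$. Together with the bias bound of Lemma 4.3, this gives $\mathbb E\Delta_t\le\Gamma\sqrt T$. Hence

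$$\mathbb E|\hat g_t-g_t^+|\le\Gamma\sqrt T/A_t .$$

*Step 3: integration.* The squared loss is $4B$-Lipschitz on $[-B,B]$. By (4), (5) and Step 2,

$$\sum_t\varphi_t(w)\,\mathbb E(\hat g_t(w)-\theta_t)^2\le\sum_t\varphi_t(w)(f(w)-\theta_t)^2+\Gamma\sqrt T. \tag{6}$$

The random function $\hat g_t$ is independent of $W_t$, so

$$\mathbb E(\hat\theta_t-\theta_t)^2\le\int_Q\varphi_t(w)\,\mathbb E(\hat g_t(w)-\theta_t)^2\,dw+CB^2T^{-12}.$$

Integrate (6) over $Q$, whose volume is at most $\Gamma$, and sum over the objects. ∎

### 4.3 Lower Bounds

Let $\varphi_z$ be the density of one claim matrix in state $z$. For a finite signed measure $\mu$ on states, put

$$\varphi_\mu=\int\varphi_z\,d\mu(z),\qquad N_\mu=\int(\theta\cdot e_1)\,\varphi_z\,d\mu(z).$$

For probability measures $\pi_\pm$, write $\varphi_\pm=\varphi_{\pi_\pm}$ and $f_\pm=N_{\pi_\pm}/\varphi_\pm$. Thus $f_\pm$ is the posterior mean of the first truth. We use Le Cam's two-point method [24] in the following form.

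**LEMMA 4.5.** *Let $\pi_\pm$ be probability measures on $\mathcal Z_B$. Let $\delta$ be the total variation distance between $\varphi_+^{\otimes T}$ and $\varphi_-^{\otimes T}$, and let*

$$\eta=\int\min(\varphi_+,\varphi_-)\,(f_+-f_-)^2 .$$

*Then $R_k(T,B)\ge(T-k)(1-\delta)\eta/4$.*

PROOF. Draw the states i.i.d. from $\pi_\pm$. The Bayes estimate of $\theta_t$ is then a function of $X_t$ alone, so it is an admissible rule. The excess risk of $\hat\theta_t$ over this rule is at least $\mathbb E_\pm(\hat\theta_t\cdot e_1-f_\pm(X_t))^2$.

For every $u$, we have $(u-f_+)^2+(u-f_-)^2\ge(f_+-f_-)^2/2$. Both joint densities of $X_1,\dots,X_t$ are at least

$$\min\big(\varphi_+^{\otimes(t-1)},\varphi_-^{\otimes(t-1)}\big)\cdot\min(\varphi_+,\varphi_-).$$

So the two excess risks sum to at least $(1-\delta)\eta/2$. Sum over $t$, take the worse of the two priors, and bound the average over state sequences by the supremum. ∎

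**THEOREM 4.6.** *If $G$ is rigid in $\mathbb R^{n-1}$, there are two probability measures on $\mathcal Z_2$ that give the same law of claims but different posterior means. Consequently $R_k(T,B)\ge c\,(T-k)$ for all $B\ge2$.*

PROOF. Choose linear coordinates $\sigma$ on $\mathcal L$ such that $\operatorname{tr}(U^\top\Sigma U)=\sigma\cdot y(U)$. In state $z=(\theta,\sigma)$,

$$\mathbb Ee^{i\langle U,X\rangle}=\Psi_z(\xi(U),y(U)),\qquad\text{where }\Psi_z(\xi,y)=e^{i\theta\cdot\xi-\sigma\cdot y/2}.$$

The state $(0,2I)$ is interior to $\mathcal Z_2$. Let $\psi$ be a smooth probability density with compact support in that interior, and put $F(\xi,y)=\int\Psi_z(\xi,y)\psi(z)\,dz$.

Take $P$ from Lemma 4.1(ii), and let $\mu$ have the real density $P(-\Delta_\theta,2\partial_\sigma)\psi$, where $\Delta_\theta$ is the Laplacian. Integration by parts gives, for all $(\xi,y)$,

$$\int\Psi_z\,d\mu=P(|\xi|^2,y)\,F(\xi,y). \tag{7}$$

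At $(\xi(U),y(U))$ the right side vanishes. Thus $\varphi_\mu$ has zero Fourier transform, so $\varphi_\mu=0$ and $\mu$ has total mass zero.

Now apply $-i\partial_{\xi_1}$ to (7), and only then substitute $(\xi(U),y(U))$. This shows that the Fourier transform of $N_\mu$ is

$$-2i\,\xi_1(U)\;\partial_qP(q(U),y(U))\;F(\xi(U),y(U)).$$

The polynomial factor is not identically zero, and $F\neq0$ near the origin. Hence $N_\mu\ne0$.

Let $\pi_\pm$ be the normalized positive and negative parts of $\mu$. Then $\varphi_+=\varphi_->0$, and $f_+-f_-$ is a continuous function that is not identically zero. Lemma 4.5 applies with $\delta=0$ and $\eta>0$. ∎

**THEOREM 4.7.** *For every $G$, every $T\ge T_0(S,n,k)$ and every $B\ge\log^3T$,*

$$R_k(T,B)\ge\sqrt T/(\log T)^c .$$

PROOF. We construct a perturbation that is almost invisible in a central cube but changes the posterior mean there. We then mask it outside the cube.

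It suffices to take $B=\ell^3$, so that $\Gamma$ is now a power of $\ell$. All covariances will be diagonal, and $T$ is large throughout. Put $m=\lceil2\ell\rceil$ and $\tau=\ell^2$. Let $Q_a$ be the set of claim matrices with all entries in $[-a,a]$.

*Step 1: a flat signed mixture.* For $1\le j\le m$, let

$$c_j=2(-1)^{j-1}\binom{2m}{m+j}\Big/\binom{2m}{m}.$$

Then $|c_j|\le2$ and $c_1\ge1$. We have the expansion $(2\sin\frac x2)^{2m}=\sum_{|j|\le m}(-1)^j\binom{2m}{m+j}e^{ijx}$. Substitute $x=Z\sqrt{2a}$ with $Z\sim N(0,1)$, and take expectations. Since $|2\sin\frac x2|\le|x|$ and $\mathbb EZ^{2m}\le m^m$,

$$0\le1-\sum_{j=1}^mc_je^{-j^2a}\le(2am)^m\le T^{-2}\qquad\text{for }0\le a\le\frac1{6m}. \tag{8}$$

Let $\nu$ put signed mass $c_jj^{-n}$ on the standard deviation $\tau/j$, which lies in $[1,B]$. The $\nu$-mixture of centered spherical Gaussian densities on $\mathbb R^n$ is

$$(2\pi\tau^2)^{-n/2}\sum_jc_j\,e^{-j^2|x|^2/(2\tau^2)}.$$

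Let $\mu_0$ be the product of $\delta_{e_1}-\delta_{-e_1}$ for the truth and $\nu^{\otimes S}$ for the standard deviations. Its total mass is zero, and its total variation lies in $[1,\Gamma]$. Let $\mu$ be $\mu_0$ divided by its total variation.

On $Q_{2\ell}$, every row satisfies $|x_s\mp e_1|^2/(2\tau^2)\le1/(6m)$. By (8), for each of the two truths $\pm e_1$, the $\nu^{\otimes S}$-mixture density lies between $1-ST^{-2}$ and $1$ times $(2\pi\tau^2)^{-nS/2}$. The two terms cancel in $\varphi_\mu$ and add in $N_\mu$, so

$$|\varphi_\mu|\le ST^{-2}\quad\text{and}\quad N_\mu\ge1/\Gamma\qquad\text{on }Q_{2\ell}. \tag{9}$$

Gaussian tail bounds also show that $\varphi_{|\mu|}$ has mass at most $T^{-2}$ outside $Q_B$.

*Step 2: a mask.* Define a prior $\pi_0$ as follows. Choose one source uniformly and give it standard deviation 1. Give all other sources standard deviation $B$. Draw $\theta$ uniformly from the shell $2\ell\le|\theta|_\infty\le B$.

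If $x\in Q_B\setminus Q_{2\ell}$, some row $x_s$ lies in a unit cube contained in the shell. The event that source $s$ is chosen and $\theta$ falls in this cube contributes at least $cB^{-nS}$ to the density at $x$. If instead $x\in Q_\ell$, the row of the chosen source is at distance at least $\ell$ from $\theta$. Hence

$$\varphi_{\pi_0}\ge1/\Gamma\ \text{ on }Q_B\setminus Q_{2\ell},\qquad \varphi_{\pi_0}\le T^{-2}\ \text{ on }Q_\ell. \tag{10}$$

*Step 3: the priors are close.* For $\rho\le1/2$, define the probability measures

$$\pi_\pm=(1-\rho)\pi_0+\rho\,(|\mu|\pm\mu).$$

Then $\varphi_+-\varphi_-=2\rho\varphi_\mu$. On $Q_{2\ell}$ and outside $Q_B$, bound $(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2$ by $|\varphi_+-\varphi_-|$. On the rest, bound it by $(\varphi_+-\varphi_-)^2/(\varphi_++\varphi_-)$. Using (9), (10) and $\int\varphi_\mu^2\le1$, we obtain

$$h^2:=\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le\Gamma T^{-2}+\Gamma\rho^2 .$$

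Take $\rho=\ell^{-c}/\sqrt T$ with $c$ large enough that $h^2\le1/(4T)$. Then $\delta\le\sqrt T\,h\le1/2$.

*Step 4: the posterior means are far apart.* Work on $Q_\ell$. By (9) and $|f_-|\le B$,

$$(f_+-f_-)\varphi_+=2\rho\,(N_\mu-f_-\varphi_\mu)\ge\rho/\Gamma .$$

By (10), $\varphi_+\le T^{-2}+2\rho\le3\rho$. Hence $f_+-f_-\ge1/\Gamma$.

Since $|\theta\cdot e_1|=1$ on the support of $\mu$, we have $\varphi_{|\mu|}\ge N_\mu$. Therefore $\min(\varphi_+,\varphi_-)\ge\rho(N_\mu-|\varphi_\mu|)\ge\rho/\Gamma$. Integrating over $Q_\ell$ gives $\eta\ge\rho/\Gamma$, and Lemma 4.5 completes the proof. ∎

Theorems 4.4 and 4.7 give $R_k(T,B)=T^{1/2+o(1)}$ for every flexible graph whenever $\log^3T\le B\le T^{o(1)}$.

## 5. APPLICATIONS

### 5.1 How Many Objects Are Needed

Flexibility persists when $n$ grows: a flex padded with a zero column is still a flex, and $\xi\cdot V^\top\mathbf 1$ is unchanged. So each graph has a threshold $n^*$, possibly infinite, such that sublinear regret is possible for fixed $B$ exactly when $n\ge n^*$.

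Table 1 follows from standard facts about rigidity [10]:

- A graph is rigid on the line exactly when it is connected.
- For $S\ge n$, a graph with fewer than $(n-1)S-\binom n2$ edges is flexible in $\mathbb R^{n-1}$.
- For $S\ge2$, the complete graph minus an edge is rigid in $\mathbb R^{S-2}$ and flexible in $\mathbb R^{S-1}$.

**Table 1: Objects Needed per Timestamp**

| Dependence graph | $n^*$ |
|---|---|
| Disconnected, including $S\ge2$ independent sources | $2$ |
| Tree with $S\ge3$, or cycle with $S\ge4$ | $3$ |
| Planar with $S\ge5$ | at most $5$ |
| Complete minus one edge | $S$ |
| Complete, including a single source | $\infty$ |

Optimal aggregation can be learnable even when the law of the reliabilities is not identifiable. Take $n=2$, and let $G$ be a triangle together with an isolated vertex. This graph is flexible on the line. The Gram determinant of three vectors in $\mathbb R^2$ is a nonzero polynomial $P(y)$ with $P(y(U))\equiv0$. Using it in (7) produces two different laws of $\Sigma$ with the same law of claims.

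### 5.2 Unknown Laws of Evolution

**COROLLARY 5.1.** *Let $G$ be flexible in $\mathbb R^{n-1}$, and fix $B$. There is one algorithm, which need not know $T$, with the following property. For every stationary process of states in $\mathcal Z_B$, with claims drawn given the states as in Section 3.1,*

$$\frac1T\sum_{t\le T}\Big(\mathbb E|\hat\theta_t-\theta_t|^2-\mathbb E\big|\mathbb E[\theta_t\mid X_1,\dots,X_t]-\theta_t\big|^2\Big)\longrightarrow0 .$$

*If $G$ is rigid in $\mathbb R^{n-1}$, no such algorithm exists.*

PROOF. Let $\varepsilon_k$ be the least mean squared error for estimating $\theta_{k+1}$ from $X_1,\dots,X_{k+1}$. By stationarity, $\varepsilon_k$ decreases to a limit $\varepsilon_\infty$. The Bayes filter has error $\varepsilon_{t-1}$ at time $t$.

Restart Algorithm 1 on blocks of length $2^i$, $i\ge2$, with window parameter $k_i$. Let $k_i\to\infty$ so slowly that $k_i$ and the bound of Theorem 4.4 are both $o(2^i)$. Condition on the states and compare with the Bayes rule for a window. The average error in block $i$ is then at most $\varepsilon_{k_i}+o(1)=\varepsilon_\infty+o(1)$. No timestamp has error below $\varepsilon_\infty$, so an incomplete last block is harmless.

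For rigid $G$, the two i.i.d. laws of Theorem 4.6 have excess risks that sum to at least $\eta/2$ at every timestamp. ∎

A smoothly moving truth need not stay bounded. To cover this case we borrow from [17] the idea of treating the past as a pseudo source. Call a rule *shift-equivariant* if adding a common vector to every source's claims throughout the window adds that vector to its output.

**COROLLARY 5.2.** *Let $G$ be flexible in $\mathbb R^{n-1}$. Replace the condition $|\theta_t|_\infty\le B$ by $|\theta_t-\theta_{t-1}|_\infty\le B$. Then a one-pass algorithm has regret at most $C(B\log T)^c\sqrt T$, over the timestamps $t\ge k+2$, against all shift-equivariant window rules.*

PROOF. Let $\chi_t$ be the claims of source 1 at time $t-k-1$. Split the timestamps into residue classes modulo $k+2$. In each class, run a copy of Algorithm 1 on the windows $W_t-\chi_t$, with range $B'=(k+1)B+L$, and add $\chi_t$ to its output.

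Condition on all the $\chi_t$ of one class. The recentered windows of that class are then independent Gaussian windows. Except on an event of probability $CT^{-12}$, their truths are all bounded by $B'$. The proof of Theorem 4.4 uses only the Gaussian form of each window and the independence of windows more than $k$ steps apart, so it applies here.

On the exceptional event, each output coordinate is within $B'$ of the corresponding coordinate of $\chi_t$. By Cauchy–Schwarz, this event contributes at most $\Gamma$ to the total loss. Finally, a shift-equivariant $f$ satisfies $f(W_t)-\theta_t=f(W_t-\chi_t)-(\theta_t-\chi_t)$. Sum over the classes. ∎

### 5.3 Choosing Among Algorithms

The exponent $c$ in Theorem 4.4 grows with the dimension of the window. If the benchmark is a finite list of algorithms and two sources are independent of all others, the dependence on dimension disappears. The listed algorithms may use the whole history. For example, they may be DynaTD with each pair of smoothing and decay factors from a grid.

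**THEOREM 5.3.** *Let $G$ be flexible in $\mathbb R^{n-1}$, and allow each state in $\mathcal Z_B$ to depend on the earlier claims. Given any $K\ge2$ algorithms, one can combine them online so that the expected total squared error exceeds that of the best by at most*

$$C(B\log T)^c\sqrt{T\log K}.$$

*If $n\ge2$ and $G$ has two isolated vertices, this bound holds for each object separately, with absolute constants $C,c$ that do not depend on $S$ or $n$.*

PROOF. Take $k=0$. Given the past, algorithm $j$ is a function $h_j$ of the current claims, which we clip to $[-B,B]^n$. Draw $w'$ uniformly from $Q$, and assign the surrogate loss

$$\tilde\ell_{t,j}=\mathbf 1\{X_t\in Q\}\Big(|h_j(X_t)|^2-2(2L)^d\,h_j(w')\cdot b_t(w')\Big).$$

This needs one extra evaluation of $h_j$, and $|\tilde\ell_{t,j}|\le\Gamma$. Apply Lemma 4.3 conditionally on the past, and use Cauchy–Schwarz to remove the indicator. We obtain

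$$\Big|\,\mathbb E[\tilde\ell_{t,j}\mid\text{past}]-\mathbb E\big[|h_j(X_t)-\theta_t|^2\mid\text{past}\big]+|\theta_t|^2\Big|\le\Gamma T^{-4}.$$

On any losses in $[-\Gamma,\Gamma]$, exponential weights has regret at most $\Gamma\sqrt{2T\log K}$ [5, Theorem 2.2]. Run it on the surrogate losses, and output the weighted average of the $h_j(X_t)$. The weights depend only on the past, and the term $|\theta_t|^2$ is common to all $j$. Taking expectations and using convexity proves the first claim.

For the second claim, fix an object $o$ and any other object. Consider the $2\times2$ block of claims of the two isolated sources on these objects. Given the past and all other current claims, this block follows the model with $S=n=2$ and no edges, which is flexible. Apply the same argument to this block and to coordinate $o$, holding the other entries fixed when evaluating $h_j(w')$. ∎

For rigid $G$, the regret is linear already for $K=2$: take the Bayes rules of the two priors in Theorem 4.6.

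## 6. RELATED WORK

**Evolving sources.** Our problem comes from Li et al. [17]. Dong et al. [6] studied copying between sources in dynamic data. Under constant reliabilities, repeated measurements identify the noise [15, 22]. Bonald and Combes [4] track binary labelers whose drift is bounded, and Mazzetto et al. [18] adapt to an unknown drift. These works estimate the current accuracies, and their error bounds contain the drift. Our upper bounds allow the reliabilities to jump at every timestamp, and our benchmark is the best aggregation rule.

**Universal filtering.** Competing with the best rule for an individual sequence goes back to Robbins [20] and Hannan [12]. Weissman et al. [25] reduce filtering to prediction through unbiased loss estimates, and Moon and Weissman [19] treat linear filters. We follow that strategy. Those results assume a known channel or noise variance, whereas ours is unknown and changes at every step. Denoising under channel uncertainty is studied in [9, 8].

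With a known variance and a bounded scalar mean, the cumulative empirical Bayes regret is polylogarithmic [14], in contrast to Theorem 4.7. For unknown linear systems, Ye et al. [27] prove linear regret for state estimation, and recover $\sqrt T$ regret by querying additional measurements of the state. In our model, flexibility is the exact condition under which no additional measurements are needed.

**Learning from noisy data alone.** Noise2Noise [16] and Noise2Self [2] score a rule on data that it has not seen. Aurora [13] does so for i.i.d. replicates with an arbitrary error law, and its oracle is built from rules that omit one replicate.

The closest idea to Theorem 3.1 is UNSURE [23]. It removes an unknown covariance from Stein's risk estimate [21] by restricting the denoiser to have zero expected divergence. In that language, a flex gives a plane-wave vector field whose divergence term vanishes for every admissible covariance. What we add is that, when $G$ is flexible, these fields suffice to score every bounded rule, so no restriction on the rule is needed. We also show that no method succeeds when $G$ is rigid.

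**Rigidity in statistics.** Gross and Sullivant [11] and Bernstein et al. [3] use rigidity to study how many samples are needed for a Gaussian graphical model to have a maximum likelihood estimate. The correspondence at the start of Lemma 4.1 is Whiteley's coning [26], in the form used in [11]. Their question concerns zeros of the inverse covariance and depends on stresses of the framework. Ours concerns zeros of the covariance and depends on motions. We know of no earlier link between rigidity and learning a posterior mean.

## 7. CONCLUSIONS

For unbiased Gaussian sources whose truths and covariances evolve arbitrarily within a known range, the best window rule can be learned without ground truth exactly when the dependence graph is flexible in $\mathbb R^{n-1}$. A motion of the graph supplies a label for almost every projection of the claims. Rigidity supplies two laws of evolution that produce the same data but call for different answers.

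Three limitations remain. The graph must be known. The bound and the running time of Algorithm 1 are exponential in the dimension of the window, and we have not tested the method experimentally. Finally, our $\sqrt T$ lower bound needs $B\ge\log^3T$, so the optimal rate for flexible graphs at a constant range $B$ is open.
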